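\documentclass[10pt]{amsart}
\usepackage{amssymb,enumitem}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}

\title[PMP for quantized controls]{Discrete time Pontryagin maximum principle for quantized controls under frequency constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The Pontryagin maximum principle for discrete time problems with state, action and frequency constraints uses infinitesimal variations of the action, and so says nothing about quantized actuators. We add to it a maximization condition over finite steps. We assume that the elementary changes of the quantized channels can be completed to feasible trajectories, which is automatic without state constraints. Then, at every instant and in each such channel, the optimal action lies within $\kappa-1$ steps of a maximizer of the Hamiltonian lowered by an explicit quadratic penalty. The frequency multiplier has its spectrum in the Galois closure of the stop band. The integer $\kappa$ is determined by the stop band, and the radius $\kappa-1$ is sharp for every stop band. We find all stop bands with $\kappa=1$; in particular, every stop band has this property if and only if the horizon is a prime power. The penalty vanishes for linear systems without state constraints whose stage cost is a concave function of the state plus a separable convex function of the action.
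\end{abstract}

\maketitle

\section{Introduction}

Many actuators can deliver only a few values. A thruster is on or off, a leg of an inverter is connected to one of a handful of voltage levels, and a digital converter rounds whatever it is given. Switching between such values excites resonances, and it is natural to forbid the offending frequencies when the control is designed. This leads to optimal control problems for discrete time nonlinear systems in which
\begin{enumerate}[label=(\Roman*),leftmargin=*,widest=III]
\item each state lies in a prescribed set,
\item each action lies in a prescribed set, which may confine some channels to equally spaced levels, and
\item the discrete Fourier transform of each channel vanishes on a prescribed stop band.
\end{enumerate}

Paruchuri and Chatterjee \cite[Theorem 3.1]{PC19} proved a Pontryagin maximum principle (PMP) for these constraints by Boltyanskii's method of tents \cite{Bol75}. It has since been extended to nonsmooth dynamics \cite{KPCB19} and to manifolds \cite{ACB20}; see \cite{KG19,GDCB23} for related principles. These results test the Hamiltonian against a tangent cone of the action set, and they give a true maximization only under convexity. A quantized channel has no tangent directions. If it carries a frequency constraint, then \emph{every} feasible trajectory satisfies the conditions of \cite{PC19,KPCB19,ACB20}: it suffices to set all multipliers to zero except the frequency multiplier of that channel. The approximate maximum principle \cite[\S6.4]{Mor06} does admit finite action sets, but it is asymptotic in the sampling step and requires equality constraints to be relaxed.

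Our main result, Theorem \ref{th:pmp}, contains the principle of \cite{PC19} and adds a maximization condition over finite steps in any chosen set of channels. It assumes that the elementary changes of these channels can be completed to feasible trajectories. In the new condition the Hamiltonian is lowered by a quadratic penalty, and the frequency multiplier may use every Galois conjugate of a forbidden frequency. The optimal action is then within $\kappa-1$ steps of a maximizer, where $\kappa$ is an integer attached to the stop band. This radius cannot be reduced for any stop band. Theorem \ref{th:bands} lists all stop bands with $\kappa=1$, for which the optimal action is itself a maximizer. All stop bands qualify when the horizon is a prime power, and at no other horizon do they all qualify. We keep to the smooth Euclidean setting of \cite{PC19}.

Several ingredients are classical. The increment formula goes back to Rozonoer \cite{Roz59}, and penalized Hamiltonians appear in \cite{SS80}. We use Rockafellar's alternative for elementary vectors \cite{Roc70}. The part played by unimodularity in separable integer programming is well known \cite{HS90}, and $\kappa$ is one of the circuit imbalance measures of \cite{ENV22}. The Galois symmetry of the spectra of integer signals is familiar in signal processing; see, e.g., \cite{LM21}. The results closest to Theorem \ref{th:bands} concern a single Galois orbit, which is unimodular exactly when its order has at most two odd prime factors \cite{MR05,BH06,HI24}, and hierarchical models \cite{BO17}, which cover unions of subgroups at squarefree horizons. We know of no earlier classification for arbitrary stop bands. Ours rests on Seymour's decomposition of regular matroids \cite{Sey80}, combined with the method of atoms from the theory of transitive graphs \cite{Wat70}.

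The problem is set up in \S\ref{sec:setup}. The main results and their special cases are in \S\ref{sec:main}, and linear quadratic problems and sharpness are treated in \S\ref{sec:LQ}. Appendices \ref{app:facts} and \ref{app:cyclic} contain the tools, and Appendices \ref{app:main}--\ref{app:LQ} the proofs.

\subsection*{Notation}
Norms and inner products are Euclidean, and $e_k$ is the $k$-th coordinate vector. For a cone $K$ we put $K^\circ=\{n:\ip{n}{y}\le0\text{ for all }y\in K\}$. Local tents are those of \cite{Bol75,PC19}, with the vertex moved to the origin. The group of $T$-th roots of unity is $\mu_T$, the $n$-th cyclotomic polynomial is $\Phi_n$, and $\omega=e^{2\pi i/3}$. A function on an interval of integers is concave if its successive differences do not increase.

\section{Problem Setup}\label{sec:setup}

We identify a signal $g\in\R^T$ with the polynomial $g(z)=\sum_{t=0}^{T-1}g_tz^t$. Its discrete Fourier transform is the restriction of this polynomial to $\mu_T$. A \emph{stop band} is a set $Z\subset\mu_T$; since signals are real, we may take it closed under complex conjugation. Put
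\[
V(Z)=\{g\in\R^T: g(\zeta)=0\text{ for all }\zeta\in Z\}.
\]
By Parseval's identity, $V(Z)^\perp=V(\mu_T\setminus Z)$ is the space of signals with spectrum in $Z$.

Let $f_t:\R^d\times\R^m\to\R^d$ and $c_t:\R^d\times\R^m\to\R$ be continuously differentiable, let $S_t\subset\R^d$ and $U_t\subset\R^m$ be arbitrary sets, and let $Z^1,\dots,Z^m$ be stop bands. Writing $u^k=(u^k_t)_{t=0}^{T-1}$ for the $k$-th channel, we study the problem
\begin{equation}\label{e:P}
\begin{aligned}
&\text{minimize}&& C=\sum_{t=0}^{T-1}c_t(x_t,u_t)\\
&\text{subject to}&&
\begin{cases}
x_{t+1}=f_t(x_t,u_t),\quad u_t\in U_t&\text{for }t=0,\dots,T-1,\\
x_t\in S_t&\text{for }t=0,\dots,T,\\
u^k\in V(Z^k)&\text{for }k=1,\dots,m.
\end{cases}
\end{aligned}
\end{equation}
This is the problem of \cite{PC19}. We fix an optimal trajectory $(x^*,u^*)$, with cost $C^*$.

\subsection*{Elementary variations}
The \emph{saturation}, or Galois closure, $\bar Z$ of $Z$ consists of the roots of unity that have the same order as some element of $Z$. We call $Z$ \emph{saturated} if $Z=\bar Z$. Cyclotomic polynomials are irreducible, so $V(Z)$ and $V(\bar Z)$ contain the same integer signals. These span $V(\bar Z)$, which consists of the multiples of the integer polynomial $\Phi_Z=\prod_{\zeta\in\bar Z}(z-\zeta)$ of degree less than $T$.

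A non-zero vector of a subspace is \emph{elementary} if its support is minimal among the non-zero vectors of that subspace. Such a vector is determined by its support up to a factor. An \emph{elementary variation} for $Z$ is an elementary vector of $V(\bar Z)$ whose entries are integers with greatest common divisor $1$. There are finitely many of them, and every elementary vector of $V(\bar Z)$ is a positive multiple of one. Define
\[
\kappa(Z)=\max\{|g_t|: g\text{ an elementary variation for }Z,\ 0\le t<T\},
\]
with $\kappa(Z)=1$ if $\bar Z=\mu_T$. The stop band is \emph{unimodular} if $\kappa(Z)=1$.

\subsection*{Tents and ladders}
Choose a set $\cQ\subset\{1,\dots,m\}$, possibly empty, of channels that will be varied by finite steps. By rescaling these channels we take the step to be $1$. Write $u=(v,w)$, where $w$ collects the channels in $\cQ$, and put $y=(x,v)$. For each $t$ choose
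\begin{itemize}[label=$\circ$,leftmargin=*]
\item a local tent $K^x_t$ of $S_t$ at $x_t^*$,
\item a local tent $K^v_t$ of $\{v:(v,w_t^*)\in U_t\}$ at $v_t^*$, and
\item for each $k\in\cQ$ a \emph{ladder} $I^k_t$, that is, an interval of integers containing $0$ such that $u_t^*+je_k\in U_t$ for all $j\in I_t^k$.
\end{itemize}
For a channel with equally spaced levels, constrained independently of the others, the ladder can run through all the levels.

\begin{assumption}\label{as:A}
For each $k\in\cQ$ and each elementary variation $g$ for $Z^k$ with $g_t\in I_t^k$ for all $t$, there is a feasible trajectory $(x,v,w)$ of \eqref{e:P} in which $w$ is obtained from $w^*$ by adding $g$ to channel $k$.
\end{assumption}

We fix one such \emph{completion} for each of these finitely many pairs $(k,g)$. Let $L^x_t=K_t^x\cap-K_t^x$ and $L^v_t=K_t^v\cap-K_t^v$, and let $\Gamma,\Delta\ge0$ be such that every completion satisfies
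\begin{equation}\label{e:gain}
\begin{gathered}
\sum_{t=0}^{T-1}|y_t-y_t^*|^2\le\Gamma^2|g|^2,\\
\sum_{t=0}^{T}\dist(x_t-x_t^*,L_t^x)+\sum_{t=0}^{T-1}\dist(v_t-v_t^*,L^v_t)\le\Delta|g|^2 .
\end{gathered}
\end{equation}
Thus $\Gamma$ is an $\ell^2$-gain, and $\Delta$ measures how far the completions move off the active constraints.

\section{Main Result}\label{sec:main}

For $\eta\in\R$, $(p_t)_{t=0}^{T-1}\subset\R^d$ and $(\nu_t)_{t=0}^{T-1}\subset\R^m$, define the Hamiltonian
\[
H_t(x,u)=\ip{p_t}{f_t(x,u)}-\eta\,c_t(x,u)-\ip{\nu_t}{u}.
\]
Its derivatives are evaluated at $(x_t^*,u_t^*)$. Put
\[
n_0=\partial_xH_0,\qquad n_t=\partial_xH_t-p_{t-1}\quad(0<t<T),\qquad n_T=-p_{T-1},
\]
and let $\rho$ be the largest norm of the vectors $n_t$ and $\partial_vH_t$. Let $\alpha,\beta\ge0$ be such that, along every completion,
\begin{equation}\label{e:curv}
\begin{aligned}
H_t(y_t,w_t)\ge{}& H_t(y_t^*,w_t)+\ip{\partial_yH_t}{y_t-y_t^*}\\
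&-\alpha|y_t-y_t^*|\,|w_t-w_t^*|-\tfrac\beta2|y_t-y_t^*|^2 .
\end{aligned}
\end{equation}
Such numbers always exist. Lipschitz constants of $\partial_yH_t$ in $w$ and in $y$ will do. We call $\gamma$ a \emph{penalty} for the multipliers if
\begin{equation}\label{e:gamma}
\gamma\ge2\alpha\Gamma+\beta\Gamma^2+2\rho\Delta
\end{equation}
and each of the functions
\[
h_t^k(j)=H_t(x_t^*,u_t^*+je_k)-\tfrac\gamma2j^2,\qquad j\in I_t^k,\quad k\in\cQ,
\]
is concave. Concavity is automatic for on--off actuators, and for control-affine systems with cost convex in the action. On finite ladders it holds for all large $\gamma$. Whether $\gamma$ is a penalty does not depend on the signals $\nu^k$ with $k\in\cQ$.

\begin{theorem}[PMP with finite steps]\label{th:pmp}
Let $(x^*,u^*)$ be optimal for \eqref{e:P}, and let $\cQ$, the tents and the ladders be chosen so that Assumption \ref{as:A} holds. Then there exist $\eta$, $(p_t)_{t=0}^{T-1}$ and signals $\nu^k\in V(Z^k)^\perp$, $k\notin\cQ$, with the following properties:
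\begin{enumerate}[label=\textup{(PMP-\roman*)},leftmargin=*,widest=iii]
\item\label{i} non-negativity: $\eta\ge0$;
\item\label{ii} non-triviality: $\eta$, $(p_t)$ and $(\nu^k)_{k\notin\cQ}$ are not all zero;
\item\label{iii} adjoint dynamics: $p_{t-1}=\partial_xH_t-n_t$ with $n_t\in(K_t^x)^\circ$, for $0<t<T$;
\item\label{iv} transversality: $\partial_xH_0\in(K_0^x)^\circ$ and $-p_{T-1}\in(K_T^x)^\circ$;
\item\label{v} maximization on the tents: $\partial_vH_t\in(K_t^v)^\circ$ for $0\le t<T$.
\end{enumerate}
For any such multipliers and any penalty $\gamma$, the remaining signals $\nu^k$, $k\in\cQ$, can be chosen in $V(\bar Z^k)^\perp$ so that the following holds as well:
\begin{enumerate}[label=\textup{(PMP-\roman*)},leftmargin=*,widest=iii,start=6]
\item\label{vi} maximization on the ladders: for every $t$ and every $k\in\cQ$, the maximum of $h_t^k$ over $I_t^k$ is attained at some $j$ with $|j|\le\kappa(Z^k)-1$. In particular, if $Z^k$ is unimodular, then
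\[
H_t(x_t^*,u_t^*)=\max_{j\in I_t^k}\Bigl(H_t(x_t^*,u_t^*+je_k)-\tfrac\gamma2j^2\Bigr).
\]
\end{enumerate}
\end{theorem}

By Proposition \ref{p:sharp} below, the last identity holds for all problems with a given stop band if and only if that band is unimodular. To list these bands, consider four operations on pairs $(T,Z)$ with $Z\subset\mu_T$ saturated:
\begin{enumerate}[label=(O\arabic*),leftmargin=*]
\item\label{O1} repetition, $(T,Z)\mapsto(kT,Z)$ for an integer $k\ge1$;
\item\label{O2} interleaving, $(T,Z)\mapsto(kT,\{\zeta:\zeta^k\in Z\})$ for an integer $k\ge1$;
\item\label{O3} complementation, $(T,Z)\mapsto(T,\mu_T\setminus Z)$;
\item\label{O4} reflection, $(T,Z)\mapsto(T,-Z)$ for even $T$.
\end{enumerate}
A pair is \emph{series--parallel} if finitely many of these operations produce it from $(1,\{1\})$.

\begin{theorem}[Unimodular stop bands]\label{th:bands}
A stop band $Z\subset\mu_T$ is unimodular if and only if finitely many operations \ref{O1}--\ref{O4} produce $(T,\bar Z)$ from one of the following pairs:
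\begin{enumerate}[label=\textup{(\Alph*)},leftmargin=*]
\item\label{sA} $(ab,\ \mu_a\cup\mu_b)$, where $a,b\ge1$ are coprime;
\item\label{sB} $(3n,\ \omega Z_1\cup\omega^2Z_1)$, where $3\nmid n$ and $(n,Z_1)$ is series--parallel.
\end{enumerate}
\end{theorem}

Both theorems are proved in Appendix \ref{app:main}. We continue with some remarks and special cases.

\begin{remark}
For $\cQ=\emptyset$ Assumption \ref{as:A} is empty, and Theorem \ref{th:pmp} is \cite[Theorem 3.1]{PC19} with the frequency term written as $\ip{\nu_t}{u}$. In general, \ref{i}--\ref{v} come from that theorem with $w$ frozen, and the new assertion is \ref{vi}. If the channels in $\cQ$ take only integer values, freezing them discards no tent of $U_t$, and \ref{ii} excludes the empty multipliers described in the Introduction.
\end{remark}

\begin{remark}\label{r:A}
If $S_t=\R^d$ for $t\ge1$, then Assumption \ref{as:A} holds with $\Delta=0$: take $K_t^x=\R^d$ for $t\ge1$ and leave $x_0^*$ and $v^*$ unchanged. It also holds with $\Delta=0$ for a linear system whose only state constraints fix both end points, provided that $v$ is unconstrained in magnitude and its admissible signals reach every terminal state.

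The assumption cannot simply be omitted. Let $T=2$, $Z=\emptyset$, $U_t=\{0,1\}$, $x_1=x_0+u_0$, $x_2=x_1+2u_1$, $x_0=0$, $x_2=1$ and $C=u_0-u_1$. All the functions are linear, and the only feasible control is $(1,0)$. Here $p_0=p_1=p$, and maximization of the Hamiltonian would require $p\ge\eta\ge0$ and $2p+\eta\le0$, hence $\eta=p=0$.
\end{remark}

\begin{remark}
A penalty is needed even without frequency constraints. If $x_1=u_0\in\{0,1\}$ and $C=2x_1^2-u_0$, then $u_0^*=0$, whereas $H_0(x_0^*,u)=\eta u$ with $\eta>0$. The point of \ref{vi} is that a unimodular stop band costs nothing beyond \eqref{e:gamma}, however many frequencies it contains.
\end{remark}

\begin{remark}\label{r:height}
If $\bar Z\neq\mu_T$, then $\Phi_Z$ is an elementary variation, since the elements of $V(\bar Z)$ of degree at most $\deg\Phi_Z$ are its scalar multiples. Hence $\kappa(Z)$ is at least the modulus of each coefficient of $\Phi_Z$. A notch at a frequency of order $105$ is therefore not unimodular, and by \cite{Erd46} $\kappa$ is not bounded by any power of $T$. On the other hand, a notch of order $15$ saturates to the complement of $\mu_3\cup\mu_5$ in $\mu_{15}$, and is unimodular. Three notches of orders $3$, $6$ and $15$ give a band of type \ref{sB}, with $Z_1=\mu_2\cup\mu_5\subset\mu_{10}$. A wide stop band may saturate to almost all of $\mu_T$ and leave few quantized controls, so \ref{vi} is mainly of interest for notches.
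\end{remark}

\begin{corollary}\label{c:prime}
Let $T\ge2$. Every stop band in $\mu_T$ is unimodular if and only if $T$ is a prime power.
\end{corollary}

We call \eqref{e:P} \emph{fully quantized} if each $U_t$ is a product of intervals of integers, $S_0$ is a point, and $S_t=\R^d$ for $t\ge1$. In that case we take $\cQ=\{1,\dots,m\}$, the longest ladders, $\eta=1$, and the adjoint trajectory
\begin{equation}\label{e:adj}
p_{T-1}=0,\qquad p_{t-1}=\partial_xH_t\quad(0<t<T).
\end{equation}

\begin{corollary}[Contractive nonlinear systems]\label{c:stable}
Let \eqref{e:P} be fully quantized. Suppose that $\|\partial_xf_t\|\le a<1$, $\|\partial_uf_t\|\le L$ and $|\partial_xc_t|\le L$ everywhere, and that the derivatives of $f_t$ and $c_t$ are $L$-Lipschitz. Then every optimal trajectory satisfies \ref{vi} with
\[
\gamma=L\Bigl(1+\frac L{1-a}\Bigr)^3,
\]
whatever the horizon and the stop bands.
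\end{corollary}

\begin{corollary}[Maximization without penalty]\label{c:exact}
Let \eqref{e:P} be fully quantized, with unimodular stop bands, and let
\[
f_t(x,u)=a_t(x)+B_tu,\qquad c_t(x,u)=q_t(x)+\sum_{k=1}^mr_t^k(u^k),
\]
with each $r_t^k$ convex. Let $(x^*,u^*)$ be optimal, and suppose that each function $\ip{p_t}{a_t(\cdot)}-q_t$ is convex, as happens when $a_t$ is affine and $q_t$ is concave. Then there are $\nu^k\in V(\bar Z^k)^\perp$ such that
\[
H_t(x_t^*,u_t^*)=\max_{u\in U_t}H_t(x_t^*,u)\qquad\text{for }t=0,\dots,T-1 .
\]
If all $a_t$ and $q_t$ are affine, this condition is also sufficient for a feasible trajectory to be optimal.
\end{corollary}

\section{Linear quadratic optimal control problems}\label{sec:LQ}

Consider the fully quantized problem with one channel
\begin{equation}\label{e:LQ}
\begin{aligned}
&\text{minimize}&&\sum_{t=0}^{T-1}\Bigl(\tfrac12\ip{x_t}{Qx_t}+\tfrac r2u_t^2+\ell_tu_t\Bigr)\\
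&\text{subject to}&&x_{t+1}=Ax_t+Bu_t,\quad x_0\text{ given},\quad u_t\in U_t,\quad u\in V(Z),
\end{aligned}
\end{equation}
where $Q$ is symmetric and positive semi-definite, $r\ge0$, and each $U_t$ is an interval of integers. The adjoint trajectory is given by $p_{T-1}=0$ and $p_{t-1}=A^\top p_t-Qx_t^*$.

\subsection{A rounding law}
For $g\in\R^T$ let $\xi_0=0$, $\xi_{t+1}=A\xi_t+Bg_t$ and $N(g)=\sum_{t<T}\ip{\xi_t}{Q\xi_t}$. Let $0\le\gamma_-\le\gamma_+$ satisfy
\[
\gamma_-|g|^2\le N(g)\le\gamma_+|g|^2\qquad\text{for }g\in V(\bar Z).
\]
If $A$ is stable, the squared $H^\infty$ norm of $Q^{1/2}(zI-A)^{-1}B$ can serve as $\gamma_+$. The next result resembles the conditions of \cite{BT00} for binary quadratic programs without equality constraints.

\begin{proposition}\label{p:round}
Let $r>0$ and let $(x^*,u^*)$ be feasible for \eqref{e:LQ}. Consider the following condition: there is $\nu\in V(\bar Z)^\perp$ such that each $u_t^*$ is a point of $U_t$ nearest to
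\[
\frac{B^\top p_t-\ell_t-\nu_t+\gamma u_t^*}{r+\gamma}.
\]
With $\gamma=\gamma_-$ this condition is sufficient for optimality. With $\gamma=\gamma_+$ it is necessary, provided that $Z$ is unimodular.
\end{proposition}

\subsection{Sharpness}
If $Q=0$, then $p=0$, condition \ref{ii} forces $\eta>0$, and $\gamma=0$ is a penalty. We normalize $\eta=1$.

\begin{proposition}\label{p:sharp}
For every $T$ and every stop band $Z\subset\mu_T$ there are problems \eqref{e:LQ} with $Q=0$ and optimal control $u^*=0$ that have the following properties.
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=*]
\item In one of them, no $\nu\in V(\bar Z)^\perp$ gives every $H_t(x_t^*,\cdot)$ a maximizer over $U_t$ of modulus less than $\kappa(Z)-1$.
\item If $Z$ is not unimodular, there is one with $r>0$ and $U_t=\{-1,0,1\}$ for all $t$ in which no $\nu\in V(\bar Z)^\perp$ makes $0$ a maximizer of every $H_t(x_t^*,\cdot)$.
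\item For each $\nu^\circ\in V(\bar Z)^\perp$ there is one in which the Hamiltonians all have maximizers only if $\nu=\nu^\circ$. Thus no smaller band can replace $\bar Z$.
\end{enumerate}
\end{proposition}

\appendix

\section{Elementary Vectors and Matroids}\label{app:facts}

\begin{theorem}[{\cite[Theorem 22.6]{Roc70}}]\label{th:roc}
Let $V\subset\R^T$ be a subspace and let $J_0,\dots,J_{T-1}$ be non-empty real intervals. If $V^\perp$ does not meet $\prod_tJ_t$, then $V$ has an elementary vector $g$ with $\ip\nu g>0$ for all $\nu\in\prod_tJ_t$.
\end{theorem}

Our matroid terminology is that of \cite{Oxl11}. For a subspace $V\subset\R^E$, the supports of the elementary vectors are the circuits of a matroid $M(V)$, and $M(V^\perp)=M(V)^*$. The subspace is \emph{unimodular} if every elementary vector is a multiple of a $\{0,\pm1\}$-vector. So a stop band $Z$ is unimodular exactly when $V(\bar Z)$ is.

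The connectivity function of a matroid on $E$ is
\[
\lambda(X)=r(X)+r(E\setminus X)-r(E)=r(X)+r^*(X)-|X| .
\]
It is symmetric and submodular, and therefore
\begin{equation}\label{e:sub}
\begin{aligned}
\lambda(X\cap X')+\lambda(X\cup X')&\le\lambda(X)+\lambda(X'),\\
\lambda(X\setminus X')+\lambda(X'\setminus X)&\le\lambda(X)+\lambda(X').
\end{aligned}
\end{equation}
A \emph{$k$-separation} is a partition $(X,E\setminus X)$ with $\lambda(X)<k$ and at least $k$ elements on each side. A matroid is $3$-connected if it has no $1$- or $2$-separation. A \emph{triangle} is a circuit with three elements. We call a set \emph{clean} if it contains no circuit or cocircuit with at most three elements; equivalently, $\lambda(Y)=|Y|$ for all its subsets $Y$ with $|Y|\le3$.

Let $N$ be a binary matroid, represented by vectors over $\mathbb F_2$, and let $X\subset E$. Let $P_X$ be the set of non-zero vectors of $\spn X\cap\spn(E\setminus X)$, and let $N_X$ be the matroid of the disjoint union of $X$ and $P_X$. The set $P_X$ is a single element if $\lambda(X)=1$ and a triangle if $\lambda(X)=2$. By the modular law, subsets of $X$ have the same connectivity in $N_X$ as in $N$. Automorphisms of a binary matroid are induced by linear maps, so an automorphism of $N$ that preserves $X$ induces one of $N_X$.

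We use the following published results; see \cite{Tut65,Oxl11} for \ref{M1}--\ref{M3} and \cite{Sey80,Oxl11} for \ref{M4}--\ref{M5}.
\begin{enumerate}[label=(M\arabic*),leftmargin=*]
\item\label{M1} (Tutte, Camion.) A subspace is unimodular if and only if it is the kernel of a totally unimodular matrix. Its matroid is then regular, hence binary and without a Fano minor. Cycle spaces of directed graphs are unimodular. Unimodularity is preserved by orthogonal complements, direct sums, sign changes of coordinates, repetition of a column of the matrix, deletion of a coordinate (keeping the vectors that vanish there), and contraction of a coordinate (forgetting it). Two unimodular subspaces with the same matroid differ by sign changes of coordinates.
\item\label{M2} A non-empty binary matroid without an $M(K_4)$ minor has a circuit or a cocircuit with at most two elements.
\item\label{M3} (Whitney.) A $3$-connected graphic matroid with at least four elements is the cycle matroid of a simple $3$-connected graph, and each of its automorphisms is induced by an automorphism of that graph.
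\item\label{M4} A $3$-connected regular matroid is graphic, cographic or isomorphic to $R_{10}$, or else has a $3$-separation with at least six elements on each side. The matroid $R_{10}$ has ten elements and rank five, and its ground set is clean.
\item\label{M5} Let $N$ be binary. Suppose that $N$ is connected, $\lambda(X)=1$ and $|X|,|E\setminus X|\ge2$, or that $N$ is $3$-connected, $\lambda(X)=2$ and $|X|,|E\setminus X|\ge4$. Then $N_X$ is isomorphic to a minor of $N$.
\end{enumerate}

\section{Regular Matroids with Cyclic Symmetry}\label{app:cyclic}

We shall use the following observation twice. Suppose that $\sigma$ permutes a finite set in a single cycle, and that each $\sigma^sX$ is equal to or disjoint from a non-empty subset $X$. Then the stabilizer of $X$ is transitive on $X$, so some power of $\sigma$ permutes $X$ in a single cycle.

\begin{lemma}\label{l:pointed}
Let $N$ be a $3$-connected regular matroid on a disjoint union $E=O\cup P$. Suppose that $O$ is clean, $|O|\ge4$, and $P$ is empty, a single element or a triangle. If an automorphism $\sigma$ of $N$ permutes $O$ in a single cycle, then $P=\emptyset$ and $N$ is graphic or cographic.
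\end{lemma}

\begin{proof}
We use induction on $|O|$ and go through the cases of \ref{M4}.

\emph{Case 1: $N$ or $N^*$ is the cycle matroid of a simple $3$-connected graph $G$.} Suppose that $P\ne\emptyset$. In $G$ the set $P$ is an edge, a triangle, or a minimal cut of three edges. Let $B$ be the set of ends of the edges in $P$. By \ref{M3}, $\sigma$ acts on $G$ and preserves $B$. Since $G$ is connected, some edge of $O$ meets $B$, and hence all do.

A vertex outside $B$ would have all its edges in $O$ and all its neighbours in $B$. If $P$ is a cut, these neighbours would lie on its own side. Its degree would thus be at most three, which is impossible because $O$ is clean. So $B$ contains every vertex. As $G$ has at least four vertices, $P$ is a cut. Each side of the cut is connected, has at most three vertices and has no triangle, so it is a tree. One side has an edge, and therefore two leaves. Each leaf has degree at least three in $G$, so $P$ has at least four edges, a contradiction.

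\emph{Case 2: $N\cong R_{10}$.} Then $|P|\le1$, and the restriction of $N$ to $O$ has rank five. Its cycle space is a binary cyclic code, generated by a divisor of $z^{|O|}+1$ of degree five. Over $\mathbb F_2$ the irreducible factors of $z^9+1$ have degrees $1$, $2$ and $6$, so $|O|\ne9$. The only divisor of $z^{10}+1=(z+1)^2\Phi_5^2$ of degree five is $z^5+1$, which gives a circuit with at most two elements. So this case does not occur.

\emph{Case 3: $N$ has a $3$-separation with at least six elements on each side.} One side contains $P$, or contains two elements of the triangle $P$ and spans the third. Moving the third element to that side does not increase $\lambda$. Hence there is a set $X\subset O$ with
\[
\lambda(X)\le2,\qquad|X|\ge3,\qquad|E\setminus X|\ge4 .
\]
Choose such a set of least size. Then $|X|\ge4$ because $O$ is clean, and $\lambda(X)=2$ because $N$ is $3$-connected. Minimality and cleanness give
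\begin{equation}\label{e:min}
\lambda(Y)\ge\min\{|Y|,3\}\qquad\text{for every proper subset }Y\text{ of }X .
\end{equation}
No $e\in X$ is spanned by $E\setminus X$, since that would give $\lambda(X\setminus\{e\})\le2$. So $N_X$ is simple, and it is regular by \ref{M5}. If $|X|=4$, then $r(X)=r^*(X)=3$, and $N_X$ is a simple binary matroid of rank three with seven elements. This is the Fano matroid, which is not regular. Therefore $|X|\ge5$.

Suppose that $X'=\sigma^sX$ meets $X$ and differs from it, and put $k=|X\setminus X'|=|X'\setminus X|$. By \eqref{e:sub} and \eqref{e:min} we have $2\min\{k,3\}\le4$, so $k\le2$. Then $|X\cap X'|\ge3$, so $\lambda(X\cap X')\ge3$ and $\lambda(X\cup X')\le1$. At least $4-k\ge2$ elements lie outside $X\cup X'$, which contradicts $3$-connectivity. Hence a power of $\sigma$ permutes $X$ in a single cycle, and it induces an automorphism of $N_X$.

We check that $N_X$ is $3$-connected. Let $Y$ be the side of a $1$- or $2$-separation of $N_X$ that contains at most one element of $P_X$. The other side spans $P_X$, so $\lambda(Y\cap X)\le\lambda(Y)\le1$. By \eqref{e:min} and $\lambda(X)=2$, this gives $|Y\cap X|\le1$ and $|Y|\le2$. Since $\lambda(Y)<|Y|$, the set $Y$ contains a circuit or a cocircuit. It contains no circuit, because $N_X$ is simple. A cocircuit cannot meet the triangle $P_X$ in exactly one element, and there is none in $Y\cap X$ because $X$ is clean. So no such separation exists.

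Finally, $|X|<|O|$ because $|E\setminus X|\ge4>|P|$. The induction hypothesis applied to $N_X$ gives $P_X=\emptyset$, which is false. So Case 3 does not occur either.
\end{proof}

\begin{proposition}\label{p:Kab}
Let $M$ be a connected regular matroid on $\Z/T\Z$, $T\ge2$. Suppose that its ground set is clean and that $t\mapsto t+1$ is an automorphism. Then $T=ab$ with $a$ and $b$ coprime, and $M$ or $M^*$ is the cycle matroid of $K_{a,b}$, where the edge $t$ joins vertex $t\bmod a$ of one class to vertex $t\bmod b$ of the other.
\end{proposition}

\begin{proof}
Since $M$ has a circuit, $T\ge4$. Suppose that $M$ has a $2$-separation, and let $X$ be a side of least size among all of them. Then $4\le|X|\le T/2$. Suppose that a translate $X'\ne X$ meets $X$. The four sets on the left of \eqref{e:sub} are non-empty and proper, so each has connectivity exactly $1$. Minimality gives $|X\cap X'|=|X\setminus X'|=1$, contradicting $|X|\ge4$. Hence a power of the shift permutes $X$ in a single cycle.

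The matroid $M_X$ is regular by \ref{M5}. In a $1$- or $2$-separation of $M_X$, the side avoiding the single element of $P_X$ would contradict the connectivity of $M$ or the minimality of $X$. So $M_X$ is $3$-connected, which contradicts Lemma \ref{l:pointed}.

Thus $M$ is $3$-connected. By Lemma \ref{l:pointed} and \ref{M3}, $M$ or $M^*$ is the cycle matroid of a simple $3$-connected graph with an automorphism $\sigma$ that shifts its $T$ edges cyclically. There are at most two orbits of vertices. If there were only one, of size $n$, then $\sigma^n$ would be the identity and $T\le n$, whereas $T\ge3n/2$. So there are two, of sizes $a$ and $b$, and with a suitable numbering the edge $t$ joins $t\bmod a$ to $t\bmod b$. Simplicity gives $T=\operatorname{lcm}(a,b)$, and connectivity gives $\gcd(a,b)=1$.
\end{proof}

For a subspace $V\subset\R^E$ put
\[
V^\triangle=\{(g_0,g_1,g_2)\in(\R^E)^3: g_i-g_j\in V\text{ for all }i,j\}.
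\]
The polygons in the next proof are a standard example in discrete convexity; cf.\ \cite{DK04}.

\begin{lemma}\label{l:triple}
The subspace $V^\triangle$ is unimodular if and only if $V$ is unimodular and $M(V)$ has no $M(K_4)$ minor.
\end{lemma}

\begin{proof}
Let $V^\triangle$ be unimodular. Deleting the coordinates of $g_1$ and $g_2$ shows that $V$ is unimodular. Deleting, contracting or changing the sign of a coordinate of $V$ amounts to the same operation on its three copies in $V^\triangle$. By \ref{M1} it therefore suffices to show that $W^\triangle$ is not unimodular when $W=\ker\partial$ is the cycle space of $K_4$.

Consider the vectors of $W^\triangle$ with $g_0$ supported on the edges $12$ and $34$, $g_1$ on the edges $13$ and $24$, and $g_2$ on the edges $41$, $12$ and $23$. The common value $\partial g_0=\partial g_1=\partial g_2$ must be a multiple of $(1,-1,-1,1)$. It determines the $g_i$, because the three supports are forests. So these vectors form a line. On that line the entries of $g_2$ have moduli in the ratio $1:2:1$, and $W^\triangle$ is not unimodular.

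For the converse, let $\Pi=\R^3/\R(1,1,1)$ and let $\Lambda\subset\Pi$ be the image of $\Z^3$. A \emph{cell} is a non-empty set $\{y\in\Pi: y_i-y_j\le n_{ij}\text{ for }i\neq j\}$ with integers $n_{ij}$. Equivalently, it is a convex polygon, segment or point with vertices in $\Lambda$ and edges parallel to the images of the coordinate axes. Negatives, sums and non-empty intersections of cells are cells.

We claim that if $V\otimes\Pi$ meets a product $\prod_{e\in E}C_e$ of cells, then it meets that product in a point of $\Lambda^E$. We use induction on $|E|$, the case $E=\emptyset$ being trivial. Write $\delta_e$ for the coordinate vectors of $\R^E$. By \ref{M2}, after a sign change, $V$ or $V^\perp$ contains a vector $\delta_e$ or $\delta_e-\delta_f$.
\begin{itemize}[label=$\circ$,leftmargin=*]
\item If $\delta_e\in V$, the component $y_e$ is unconstrained and can be a vertex of $C_e$. If $\delta_e\in V^\perp$, then $y_e=0$. In both cases delete $e$.
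\item If $\delta_e-\delta_f\in V^\perp$, then $y_e=y_f$. Contract $f$ and replace $C_e$ by $C_e\cap C_f$.
\item If $\delta_e-\delta_f\in V$, the constraints involve $y_e$ and $y_f$ only through their sum. Delete $f$ and replace $C_e$ by $C_e+C_f$. A lattice point $y$ of this sum splits into lattice points $y_e\in C_e$ and $y_f\in C_f$, by taking for $y_e$ a vertex of the cell $C_e\cap(y-C_f)$.
\end{itemize}
The smaller subspace satisfies the same hypotheses in each case, and the claim follows.

Now let $g$ be an elementary vector of $V^\triangle$, scaled so that its largest entry has modulus $1$. The space $V^\triangle$ is the preimage of $V\otimes\Pi$ in $(\R^3)^E$. The box $[\lfloor g\rfloor,\lceil g\rceil]$ projects onto a product of cells, so by the claim its image contains a lattice point of $V\otimes\Pi$. This point lifts to an integer point $g'$ of the box, because in each factor $\R^3$ the fibre meets the box in a segment with integer end points. The vector $g'\in V^\triangle$ is non-zero, has entries in $\{0,\pm1\}$, and vanishes wherever $g$ does. Hence $g$ is a multiple of $g'$.
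\end{proof}

\section{Proof of Main Result}\label{app:main}

\subsection{The maximum principle}

\begin{lemma}\label{l:sep}
Let $Z$ be a stop band and $\kappa=\kappa(Z)$. For $0\le t<T$ let $h_t$ be concave on an interval of integers $I_t\ni0$. Suppose that
\begin{equation}\label{e:test}
\sum_t\bigl(h_t(g_t)-h_t(0)\bigr)\le0
\end{equation}
for every elementary variation $g\in\prod_tI_t$. Then there is $\nu\in V(\bar Z)^\perp$ such that each function $h_t(j)-\nu_tj$ attains its maximum over $I_t$ at some $j$ with $|j|\le\kappa-1$.
\end{lemma}

\begin{proof}
Put $a_t=h_t(\kappa)-h_t(\kappa-1)$ if $\kappa\in I_t$, and $a_t=-\infty$ otherwise. Put $b_t=h_t(1-\kappa)-h_t(-\kappa)$ if $-\kappa\in I_t$, and $b_t=+\infty$ otherwise. By concavity $J_t=[a_t,b_t]\cap\R$ is non-empty. If $\nu_t\in J_t$, then $h_t(j)-\nu_tj$ is non-increasing for $j\ge\kappa-1$ and non-decreasing for $j\le1-\kappa$. So it suffices to show that $V(\bar Z)^\perp$ meets $\prod_tJ_t$.

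If it does not, Theorem \ref{th:roc} gives an elementary variation $g$ with $\ip\nu g>0$ on $\prod_tJ_t$. Then $a_t$ is finite wherever $g_t>0$, $b_t$ is finite wherever $g_t<0$, and
\[
\sum_{g_t>0}a_tg_t+\sum_{g_t<0}b_tg_t>0 .
\]
Since $|g_t|\le\kappa$, it follows that $g\in\prod_tI_t$. By concavity, $h_t(g_t)-h_t(0)$ is at least $a_tg_t$ when $g_t>0$ and at least $b_tg_t$ when $g_t<0$. This contradicts \eqref{e:test}.
\end{proof}

\begin{lemma}[Increment formula]\label{l:incr}
Let $(x,u)$ and $(x^*,u^*)$ obey the dynamics, denote their difference by $\delta$, and suppose that $\sum_t\ip{\nu_t}{\delta u_t}=0$. Then
\begin{align*}
\eta(C-C^*)={}&\sum_{t=0}^{T-1}\bigl(H_t(y_t^*,w_t^*)-H_t(y_t^*,w_t)\bigr)\\
&+\sum_{t=0}^{T-1}\bigl(H_t(y_t^*,w_t)+\ip{\partial_yH_t}{\delta y_t}-H_t(y_t,w_t)\bigr)\\
&-\sum_{t=0}^{T}\ip{n_t}{\delta x_t}-\sum_{t=0}^{T-1}\ip{\partial_vH_t}{\delta v_t}.
\end{align*}
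\end{lemma}

\begin{proof}
The definition of $H_t$ gives
\[
\eta(C-C^*)=\sum_{t=0}^{T-1}\bigl(\ip{p_t}{\delta x_{t+1}}-H_t(y_t,w_t)+H_t(y_t^*,w_t^*)\bigr),
\]
and the definition of $n_t$ gives
\[
\sum_{t=0}^{T-1}\ip{p_t}{\delta x_{t+1}}=\sum_{t=0}^{T-1}\ip{\partial_xH_t}{\delta x_t}-\sum_{t=0}^T\ip{n_t}{\delta x_t}.
\]
Substitute the second identity into the first.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:pmp}]
Replace $U_t$ by $U_t\cap\{w=w_t^*\}$ and drop the frequency constraints of the channels in $\cQ$. The trajectory $(x^*,u^*)$ remains optimal. Write the other frequency constraints as $\sum_tF_tu_t=0$ with linearly independent rows, and apply \cite[Theorem 3.1]{PC19} with the tents $K_t^x$ and $K_t^v\times\{0\}$. It gives $\eta\ge0$, $(p_t)$ and a frequency multiplier $\vartheta$, not all zero, that satisfy \ref{iii}--\ref{v} with $\nu_t=F_t^\top\vartheta$. Here $\nu^k\in V(Z^k)^\perp$ for $k\notin\cQ$ and $\nu^k=0$ for $k\in\cQ$. Since the rows are independent, $\nu=0$ only if $\vartheta=0$. This proves \ref{i}--\ref{v}.

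Now take any multipliers with these properties and a penalty $\gamma$, and for the moment put $\nu^k=0$ for $k\in\cQ$. Fix $k\in\cQ$, let $g\in\prod_tI_t^k$ be an elementary variation for $Z^k$, and apply Lemma \ref{l:incr} to its completion. The hypothesis of the lemma holds because the completion is feasible, and the left side is non-negative by optimality.

By \eqref{e:curv}, \eqref{e:gain} and the Cauchy--Schwarz inequality, the second line of the formula is at most $(\alpha\Gamma+\beta\Gamma^2/2)|g|^2$. The vectors $n_t$ and $\partial_vH_t$ are orthogonal to $L_t^x$ and $L_t^v$ respectively, so the third line is at most $\rho\Delta|g|^2$. With \eqref{e:gamma} we obtain
\[
\sum_t\bigl(H_t(x_t^*,u_t^*+g_te_k)-H_t(x_t^*,u_t^*)\bigr)\le\tfrac\gamma2|g|^2 .
\]
This is \eqref{e:test} for the functions $h_t^k$. Let $\nu^k$ be the signal supplied by Lemma \ref{l:sep}, and do the same for every $k\in\cQ$. Inserting these signals into the Hamiltonian leaves \ref{i}--\ref{v} intact and changes $h_t^k(j)$ by $-\nu_t^kj$ plus a constant. This gives \ref{vi}.
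\end{proof}

\subsection{The unimodular stop bands}

In this subsection every pair $(T,Z)$ is saturated. We write $M=M(V(Z))$. The space $V(Z)$ is invariant under the cyclic shift, so the shift is an automorphism of $M$.

The four operations act on $V(Z)$ as follows. Operation \ref{O1} repeats each column $(\zeta^t)_{\zeta\in Z}$ of the defining matrix $k$ times. Operation \ref{O2} forms the direct sum of $k$ copies, because $\sum_{i<k}z^ig_i(z^k)$ vanishes at all $k$-th roots of $\zeta$ exactly when every $g_i$ vanishes at $\zeta$. Operation \ref{O3} takes the orthogonal complement, and \ref{O4} multiplies coordinate $t$ by $(-1)^t$. By \ref{M1}, the result of an operation is unimodular if and only if the original pair is. The same is true of the property of having no $M(K_4)$ minor, since $M(K_4)$ is simple, connected and self-dual.

\begin{lemma}\label{l:reduce}
Let $(T,Z)$ be unimodular, with $T\ge2$. If $M$ is disconnected, or has a circuit or cocircuit with at most two elements, then \ref{O1}--\ref{O4} produce $(T,Z)$ from a pair with a smaller horizon.
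\end{lemma}

\begin{proof}
Suppose that $M$ is disconnected. The shift permutes the components, so they are the residue classes modulo a divisor $k>1$ of $T$. The space $V(Z)$ is the direct sum of its parts on the components. Its complexification is therefore invariant under $g(z)\mapsto g(\theta z)$ for $\theta\in\mu_k$. So $Z$ is invariant under $\mu_k$, and it arises by \ref{O2}.

If $M$ is connected, it has no loops or coloops, and by \ref{O3} we may assume that it has a circuit $\{0,s\}$ with $0<s<T$. By unimodularity there is $\varepsilon\in\{\pm1\}$ with $\zeta^s=\varepsilon$ for all $\zeta\in Z$. If $\varepsilon=1$ or $2s\neq T$, then $Z$ lies in a proper subgroup of $\mu_T$, and \ref{O1} applies. So let $\varepsilon=-1$ and $T=2s$. If $s$ is odd, then $-Z\subset\mu_s$, and \ref{O1} and \ref{O4} apply. If $s$ is even, the order of each $\zeta\in Z$ is divisible by $4$, so $-\zeta$ has the same order. Then $Z=-Z$, and \ref{O2} applies.
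\end{proof}

\begin{lemma}\label{l:sp}
A pair is series--parallel if and only if it is unimodular and $M$ has no $M(K_4)$ minor.
\end{lemma}

\begin{proof}
The pair $(1,\{1\})$ has both properties, and the operations preserve them. The converse follows by induction on $T$ from \ref{M2} and Lemma \ref{l:reduce}, since both pairs with $T=1$ are series--parallel.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:bands}]
We first identify the two families. A signal of length $ab$ lies in $V(\mu_a\cup\mu_b)$ exactly when its sums over the residue classes modulo $a$ and modulo $b$ vanish. So this space is the cycle space of $K_{a,b}$, with the edges labelled as in Proposition \ref{p:Kab} and directed from one class to the other. Hence the pairs \ref{sA} are unimodular.

Next let $3\nmid n$ and let $Z_1\subset\mu_n$ be saturated. By the Chinese remainder theorem, a signal $g$ of length $3n$ is a triple $(g_0,g_1,g_2)$ of signals of length $n$, and $g(\theta\zeta)=\sum_i\theta^ig_i(\zeta)$ for $\theta\in\mu_3$ and $\zeta\in\mu_n$. This vanishes for both $\theta=\omega$ and $\theta=\omega^2$ exactly when $g_0(\zeta)=g_1(\zeta)=g_2(\zeta)$. Therefore
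\begin{equation}\label{e:B}
V(\omega Z_1\cup\omega^2Z_1)=V(Z_1)^\triangle .
\end{equation}
By Lemmas \ref{l:triple} and \ref{l:sp}, this space is unimodular if and only if $(n,Z_1)$ is series--parallel. This proves sufficiency.

For necessity, let $(T,Z)$ be saturated and unimodular, and use induction on $T$. For $T=1$ the pair is \ref{sA} with $a=b=1$, or its complement. For $T\ge2$, Lemma \ref{l:reduce} lets us assume that $M$ is connected and has no circuit or cocircuit with at most two elements. In particular $Z\ne\emptyset$ and $Z\neq\mu_T$.

Suppose first that $M$ or $M^*$ has a triangle. By \ref{O3} we may assume that $M$ does. After a shift, $V(Z)$ contains $1+\varepsilon z^s+\varepsilon'z^{s'}$ with $0<s<s'<T$ and signs $\varepsilon,\varepsilon'$. Three complex numbers of modulus one with sum zero are equally spaced. Hence $\varepsilon\zeta^s\in\{\omega,\omega^2\}$ and $\zeta^{3s}=\varepsilon$ for every $\zeta\in Z$. Unless $T$ divides $3s$, this gives a vector of $V(Z)$ with two non-zero entries, which we have excluded. So $T=3n$, $s\in\{n,2n\}$, $\varepsilon=1$, and $\zeta^n\ne1$ for all $\zeta\in Z$.

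If $3$ divided $n$, the order of each $\zeta\in Z$ would be divisible by $9$, and $\omega\zeta$ would have the same order. Then $Z$ would arise by \ref{O2} with $k=3$, and $M$ would be disconnected. So $3\nmid n$. Since $Z$ is saturated and avoids $\mu_n$, we have $Z=\omega Z_1\cup\omega^2Z_1$ with $Z_1\subset\mu_n$ saturated. By the sentence following \eqref{e:B}, the pair is of type \ref{sB}.

In the remaining case the ground set of $M$ is clean. By Proposition \ref{p:Kab} and \ref{O3} we may assume that $M=M(V_0)$, where $V_0=V(\mu_a\cup\mu_b)$, $T=ab$ and $\gcd(a,b)=1$. By \ref{M1}, $V(Z)=DV_0$ for a diagonal matrix $D$ of signs $d_t$. Both spaces are invariant under the cyclic shift $S$, so the diagonal sign matrix $DSDS^{-1}$ preserves $V_0$. Since $M$ is connected, this matrix is $\varepsilon I$ with $\varepsilon=\pm1$. Thus $d_{t+1}=\varepsilon d_t$ for all $t$ modulo $T$. If $\varepsilon=1$, then $Z=\mu_a\cup\mu_b$. If $\varepsilon=-1$, then $T$ is even and $Z=-(\mu_a\cup\mu_b)$. In both cases the pair comes from \ref{sA}.
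\end{proof}

\section{Proofs of Corollaries}\label{app:cor}

\begin{proof}[Proof of Corollary \ref{c:prime}]
Let $T$ be a power of a prime $p$. A saturated set contains all the primitive $T$-th roots or none of them, so either it or its complement lies in $\mu_{T/p}$. By induction every saturated pair is series--parallel, and hence unimodular.

If $T$ has distinct prime factors $p$ and $q$, let $Z$ consist of the roots of orders $p$ and $q$. Then $\Phi_Z=\Phi_p\Phi_q=1+2z+\cdots$, and $\kappa(Z)\ge2$ by Remark \ref{r:height}.
\end{proof}

For a fully quantized problem take $K_0^x=\{0\}$ and $K_t^x=\R^d$ for $t\ge1$. Then $\eta=1$ and \eqref{e:adj} satisfy \ref{i}--\ref{v}, and Assumption \ref{as:A} holds with $\Delta=0$ by Remark \ref{r:A}.

\begin{proof}[Proof of Corollary \ref{c:stable}]
Along a completion, $\delta x_0=0$ and $|\delta x_{t+1}|\le a|\delta x_t|+L|g_t|$. By Young's convolution inequality we may take $\Gamma=L/(1-a)$. Similarly $|p_{t-1}|\le a|p_t|+L$, so $|p_t|\le\Gamma$. The derivative of $H_t$ is therefore Lipschitz with constant $L(1+\Gamma)$, and this number serves as both $\alpha$ and $\beta$. Now
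\[
\gamma=L(1+\Gamma)(1+2\Gamma+\Gamma^2)
\]
satisfies \eqref{e:gamma}. It is also at least $L(1+\Gamma)$, so each $h_t^k$ is concave. Theorem \ref{th:pmp} applies.
\end{proof}

\begin{proof}[Proof of Corollary \ref{c:exact}]
The Hamiltonian is a convex function of $x$ plus a sum of concave functions of the separate channels. So \eqref{e:curv} holds with $\alpha=\beta=0$, and $\gamma=0$ is a penalty. By \ref{vi}, $u_t^*$ maximizes the Hamiltonian in each channel, and hence over the product $U_t$.

Conversely, let $a_t$ and $q_t$ be affine. Feasible controls are integer valued, so their channels lie in $V(\bar Z^k)$, and Lemma \ref{l:incr} applies to any two of them. Its second and third lines vanish, and the first is non-negative by the maximization condition.
\end{proof}

\section{Proofs of LQ Propositions}\label{app:LQ}

\begin{proof}[Proof of Proposition \ref{p:round}]
The feasible controls are the signals $u^*+g$ with $g\in V(\bar Z)\cap\Z^T$ and $u_t^*+g_t\in U_t$. For any $\nu\in V(\bar Z)^\perp$, Lemma \ref{l:incr} gives
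\[
C-C^*=\sum_t\bigl(H_t(x_t^*,u_t^*)-H_t(x_t^*,u_t^*+g_t)\bigr)+\tfrac12N(g).
\]
Completing the square shows that the stated condition means that $u_t^*$ maximizes $H_t(x_t^*,u)-\frac\gamma2(u-u_t^*)^2$ over $U_t$. If it holds with $\gamma_-$, then $C-C^*\ge\frac12(N(g)-\gamma_-|g|^2)\ge0$. If $u^*$ is optimal, the same identity with $\nu=0$ gives \eqref{e:test} for $h_t(j)=H_t(x_t^*,u_t^*+j)-\frac{\gamma_+}2j^2$. Lemma \ref{l:sep} with $\kappa=1$ then supplies $\nu$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:sharp}]
Here $H_t(x_t^*,u)=-\frac r2u^2-(\ell_t+\nu_t)u$. Write $\kappa=\kappa(Z)$. Parts (a) and (b) are trivial if $\kappa=1$, so for these let $g$ be an elementary variation with $g_s=\kappa\ge2$. The integer signals of $V(Z)$ supported in $\supp g$ are the integer multiples of $g$.

(a) Take $r=0$, $\ell_s=-1$, and $\ell_t=0$ for $t\ne s$. Let $U_s=\{j\in\Z:j\le\kappa-1\}$, let $U_t=\Z$ on the rest of $\supp g$, and let $U_t=\{0\}$ elsewhere. The feasible controls are $-ng$ with $n=0,1,\dots$, and they cost $n\kappa$. So $0$ is optimal. For $t\in\supp g\setminus\{s\}$ the Hamiltonian has a maximizer only if $\nu_t=0$. Then $\ip\nu g=0$ forces $\nu_s=0$, and the only maximizer at time $s$ is $\kappa-1$.

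(b) Put $\sigma_t=\operatorname{sign}g_t\in\{0,\pm1\}$, $r=2T$ and $\ell_t=-(T+1)\sigma_t$. The stage cost is $0$ at $u_t=0$, it is $-1$ at $u_t=\sigma_t\ne0$, and it is at least $T$ otherwise. A feasible control of negative cost must therefore have $u_t\in\{0,\sigma_t\}$ for all $t$. It would be a non-zero integer multiple of $g$ with entries of modulus at most $1$, which is impossible. So $0$ is optimal. If $0$ maximized every Hamiltonian, we would have $\nu_t\sigma_t\ge1$ on $\supp g$. Then $\ip\nu g>0$, so $\nu\notin V(\bar Z)^\perp$.

(c) Take $r=0$, $\ell=-\nu^\circ$ and $U_t=\Z$. Every feasible control lies in $V(\bar Z)$ and has cost zero. The function $(\nu_t^\circ-\nu_t)u$ has a maximizer over $\Z$ only if $\nu_t=\nu_t^\circ$.
\end{proof}

\end{document}
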